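# Backward Stable Solution of the Trust-Region Subproblem without Reorthogonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The condition number of the trust-region subproblem (TRS) predicts the accuracy of a backward stable solver. The standard large-scale solver is the generalized Lanczos trust-region (GLTR) method, usually run without reorthogonalization. We prove three results about it. First, GLTR is not backward stable. On an explicit problem of order three, every iterate and every multiple of an iterate has backward error at least $c\sqrt u$, where $u$ is the unit roundoff. Second, the defect lies only in the way the step is assembled from the Lanczos vectors. After any number $k$ of iterations, one sweep through these vectors gives a step that has the predicted length and attains the predicted decrease. Two sweeps give a step that has the predicted length and at most $\sqrt2$ times the predicted residual. The error terms are linear in $u$, and depend neither on the conditioning nor on the loss of orthogonality. Third, the resulting solver is backward stable unless the problem is within rounding level of the hard case. A small random perturbation of the linear term removes this exception.

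## 1. Introduction

We study the effect of rounding errors on the solution of the trust-region subproblem (TRS)

$$\min_{\|x\|\le\Delta}\Big\{f(x)=\tfrac12x^TAx+g^Tx\Big\},\tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric, $n\ge2$, $g\ne0$ and $\Delta>0$. We call $(A,g,\Delta)$ the data. Such a problem is solved in every iteration of a trust-region method [5]. Its solutions have the following description.

**Theorem 1.1** [5, 15]. *A vector $x_*$ with $\|x_*\|\le\Delta$ is a global solution of (1.1) if and only if, for some $\lambda_*\ge0$, the matrix $A_*=A+\lambda_*I$ satisfies*

$$A_*x_*=-g,\qquad \lambda_*(\Delta-\|x_*\|)=0,\qquad A_*\succeq0 .$$

It follows that

$$f(x)-f(x_*)=\tfrac12(x-x_*)^TA_*(x-x_*)+\tfrac12\lambda_*(\|x_*\|^2-\|x\|^2),\tag{1.2}$$

and the last term is nonnegative for feasible $x$.

Let $\alpha_1\ge\dots\ge\alpha_n$ be the eigenvalues of $A$. Let $\alpha'$ be the least one exceeding $\alpha_n$, with $\alpha'=\alpha_n$ if there is none. Let $U_2$ be an orthonormal basis of the eigenspace of $\alpha_n$, and put

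$$\gamma=\|U_2^Tg\|,\qquad \mu=\alpha_n+\lambda_*,\qquad L=\|A\|+\|g\|/\Delta .$$

The problem is in the *easy case* if $\mu>0$, in the *hard case* if $\mu=0$, and in the *nearly hard case* if $\mu$ is small. If $\gamma>0$, the unit eigenvector $w=-U_2U_2^Tg/\gamma$ satisfies

$$\mu\,w^Tx_*=\gamma,\qquad\text{so that}\qquad\mu\ge\gamma/\Delta.\tag{1.3}$$

Feng and Wu [7] showed that, in the easy case with $\lambda_*>0$, the condition number of $x_*$ is

$$s(x_*)=\|A_*\|/\varsigma,\qquad \varsigma=\min\{v^TA_*v:\ v\perp x_*,\ \|v\|=1\}.$$

They proved $(\alpha_1+\lambda_*)/(\alpha_{n-1}+\lambda_*)\le s(x_*)\le\kappa(A_*)$, and observed that $s(x_*)$ can stay bounded in the nearly hard case.

To turn a condition number into a guarantee for a computed solution, one needs a small backward error. We define

$$\operatorname{be}(x)=\inf\max\Big\{\frac{\|E\|}{L},\ \frac{\|e\|}{L\Delta},\ \frac{|\widetilde\Delta-\Delta|}{\Delta}\Big\}.$$

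The infimum is over all data $(A+E,g+e,\widetilde\Delta)$, with $E$ symmetric, for which $x$ is a global solution.

Large problems are commonly solved by the GLTR method of Gould, Lucidi, Roma and Toint [9]. Starting from $q_1=g/\|g\|$ and $b_0=0$, the Lanczos recurrence computes

$$r_j=Aq_j-b_{j-1}q_{j-1},\quad a_j=q_j^Tr_j,\quad r_j'=r_j-a_jq_j,\quad b_j=\|r_j'\|,\quad q_{j+1}=r'_j/b_j.\tag{1.4}$$

Let $T_k$ be the symmetric tridiagonal matrix with diagonal $a_1,\dots,a_k$ and off-diagonal $b_1,\dots,b_{k-1}$. GLTR finds the solution $h$ and the multiplier $\lambda$ of

$$\min_{\|h\|\le\Delta}\Big\{f_k(h)=\tfrac12h^TT_kh+\|g\|h_1\Big\},\tag{1.5}$$

and returns $x_k=\sum_{j\le k}h_jq_j$. As $T_k$ is unreduced, $T_k+\lambda I\succ0$ [9]. In exact arithmetic,

$$\|x_k\|=\|h\|,\qquad f(x_k)=f_k(h),\qquad \|(A+\lambda I)x_k+g\|=\rho_k:=b_k|h_k|.\tag{1.6}$$

The convergence theory of GLTR [3, 8, 11, 21] rests on (1.6). In floating-point arithmetic the $q_j$ lose orthogonality, and the first two identities fail. Lenders, Kirches and Potschka [14] met this in practice and proposed a heuristic.

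The recurrence itself was analyzed by Paige [17, 18, 19] and Greenbaum [10]. Recently Chen [4] showed that $T_k$ is the exact Lanczos matrix of a perturbation of $I_{k+1}\otimes A$; see also [13, 20]. This is a statement about a problem of larger dimension, and it does not supply a feasible step in $\mathbb R^n$. The analyses of matrix functions in [6, 16] involve no constraint on the norm. We know of no published result that decides whether GLTR is backward stable.

We settle this question and remove the obstacle. First, GLTR can lose half of the digits in the backward error, whatever the stopping rule and even if the step is rescaled (Theorem 2.1).

Second, let $\epsilon=O(n^{3/2}uL)$ bound the local errors in (1.4). For every $k$, we construct from the computed Lanczos vectors two steps $x$ and $y$ with

$$\|x\|=\|y\|=\|h\|,\qquad f(x)\le f_k(h)+6k\epsilon\|h\|^2,\qquad \|(A+\lambda I)y+g\|\le\sqrt2\rho_k+80k^2\epsilon\|h\|$$

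(Theorems 3.2 and 3.5). Nothing is assumed about convergence, conditioning or global orthogonality. The work on vectors of length $n$ is $O(nk)$, against order $nk^2$ for full reorthogonalization.

Third, once $\rho_k$ reaches rounding level, $y$ is an exact global solution for nearby data. Its forward error, and the number of iterations needed, are governed by $s(x_*)$ (Theorems 4.2 and 4.4). This requires $\gamma$ to lie above rounding level, which randomization ensures (Corollary 4.5).

Sections 2, 3 and 4 treat these three results in turn. Section 5 accounts for the rounding errors made in the new procedures, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|v\|_B^2=v^TBv$, and $e_j$ is the $j$th coordinate vector. Constants in $O(\cdot)$ are absolute, and underflow and overflow are ignored. As is customary for the Lanczos method, computations involving only the tridiagonal matrix are regarded as exact. Their cost does not depend on $n$.

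## 2. When the GLTR Step Is Not Backward Stable

The following theorem concerns actual binary floating-point arithmetic with rounding to nearest. Only (1.4) is rounded; we even let GLTR form the sum $x_k$ exactly.

**Theorem 2.1.** *Let $t$ be the power of two with $u/32<t^2\le u/8$, and let*

$$A=\begin{pmatrix}0&t&t^2\\ t&-1&t\\ t^2&t&-1\end{pmatrix},\qquad g=e_1,\qquad \Delta=2.$$

*There is an absolute constant $c>0$ such that, for all sufficiently small $u$, we have $\rho_k=O(u)$ for all $k\ge3$, but*

$$\operatorname{be}(\zeta x_k)\ge c\sqrt u\qquad\text{for all }k\ge1\text{ and all }\zeta\in\mathbb R .$$

*Proof.* (i) We first carry out (1.4). The only roundings replace a factor $1\pm t^2$ by $1$.

| $j$ | $q_j$ | $r_j$ | $a_j$ | $r'_j$ | $b_j$ |
|---|---|---|---|---|---|
| 1 | $(1,0,0)$ | $(0,t,t^2)$ | $0$ | $(0,t,t^2)$ | $t$ |
| 2 | $(0,1,t)$ | $(0,-1,0)$ | $-1$ | $(0,0,t)$ | $t$ |
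| 3 | $(0,0,1)$ | $(t^2,0,-1)$ | $-1$ | $(t^2,0,0)$ | $t^2$ |
| 4 | $(1,0,0)$ | $(0,t,0)$ | $0$ | $(0,t,0)$ | $t$ |
| 5 | $(0,1,0)$ | $(0,-1,t)$ | $-1$ | $(0,0,t)$ | $t$ |
| 6 | $(0,0,1)$ | $(t^2,0,-1)$ | $-1$ | $(t^2,0,0)$ | $t^2$ |

Steps 4 to 6 then repeat forever. Thus $a_j$ and $b_j$ have period three.

(ii) Next we solve (1.5) for $k\ge3$, with estimates uniform in $k$. Put $\lambda=1+\nu t$ with $\nu\in[5/4,2]$, and let $h^{(j)}=-(T_j+\lambda I)^{-1}e_1$.

The least eigenvalue of $T_3+\lambda I$ is $(\nu-1)t+O(t^2)$. Each $T_j$ is within $t^2$ of a block diagonal matrix whose blocks are among $T_1,T_2,T_3$. Hence $T_j+\lambda I\succeq(t/8)I$ for all $j$. Direct solution shows that $h^{(1)}$ and $h^{(2)}$ are bounded, and that

$$h^{(3)}=\Big(-1,\ \frac{\nu}{\nu^2-1},\ \frac{-1}{\nu^2-1}\Big)^T+O(t).$$

For $j>3$, the vector $h^{(3)}$ padded with zeros leaves a residual $O(t^2)$ in the system for $h^{(j)}$. It therefore differs from $h^{(j)}$ by $O(t)$. By periodicity, the last $j-3$ entries of $h^{(j)}$ form the vector $t^2h^{(j)}_3h^{(j-3)}$. By induction, $\|h^{(j)}\|_1=O(1)$, and these entries have $1$-norm $O(t^2)$.

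Consequently $\|h^{(k)}\|^2=1+(\nu^2+1)/(\nu^2-1)^2+O(t)$, which equals $4$ for some $\nu=\sqrt2+O(t)$. This gives the solution of (1.5). It satisfies $(h_1,h_2,h_3)=(-1,\sqrt2,-1)+O(t)$, $\rho_k=O(t^2)$, and

$$x_k=(h_1,\ h_2,\ h_3+th_2)^T+O(t^2).$$

Since $A=T_3+O(t^2)$ and $(A+\lambda I)e_3=O(t)$, we obtain

$$\|x_k\|^2=4-2\sqrt2\,t+O(t^2),\qquad (A+\lambda I)x_k+g=O(t^2).\tag{2.1}$$

(iii) Finally, let $x=\zeta x_k$ and suppose $\operatorname{be}(x)<\beta\le t$. We show that $\beta$ is at least a constant multiple of $t$. The perturbed matrix has an eigenvalue $-1+O(t)$. By Theorem 1.1, there is a $\lambda'\ge1-O(t)$ with

$$\|x\|=2+O(\beta),\qquad (A+\lambda'I)x+g=O(\beta).\tag{2.2}$$

If $k\le2$, then $x=(\xi_1,\xi_2,t\xi_2)^T$. The first row of (2.2) gives $|\xi_1|\le1+O(t)$, so $\xi_2^2\ge3-O(t)$. The third row minus $t$ times the second gives $(t-t^3)\xi_2=O(\beta)$, as required.

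If $k\ge3$, let $P$ be the orthogonal projector onto $x_k^\perp$. Then $\|Pg\|=\sqrt3/2+O(t)$ and $|\zeta|=1+O(t)$. By (2.1) and (2.2),

$$PAx_k+Pg=O(t^2),\qquad \zeta PAx_k+Pg=O(\beta).$$

Hence $\zeta=1+O(\beta+t^2)$, and so $\|x_k\|=2+O(\beta+t^2)$. Comparison with (2.1) completes the proof. ∎

## 3. Stable Recovery of the Step from the Lanczos Vectors

From now on, $q_1,\dots,q_{k+1}$ denote the stored vectors rescaled to unit length. If $b_k=0$, then $q_{k+1}$ is any unit vector. We use only the local relations

$$Aq_j=b_{j-1}q_{j-1}+a_jq_j+b_jq_{j+1}+\phi_j,\qquad \|\phi_j\|\le\epsilon,\qquad |\pi_j|\le\epsilon\qquad(1\le j\le k),\tag{3.1}$$

where $\pi_j=b_jq_j^Tq_{j+1}$, $\pi_0=0$, and $0<\epsilon\le L$.

Paige [17] proved the following, provided $kn^{3/2}u$ is below an absolute constant. The stored vectors have length $1+O(nu)$, and (3.1) holds for every $\epsilon\ge Cn^{3/2}u\|A\|$, where $C$ is absolute. Inexact products with $A$, such as finite differences of gradients, are covered by taking a larger $\epsilon$.

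We also take $g=\|g\|q_1$. This replaces $g$ by a vector within relative distance $O(nu)$.

For $d\in\mathbb R^{k+1}$ define

$$p_j=\sum_{i\ge j}d_iq_i,\qquad c_j=q_j^Tp_j,\qquad \omega_j=q_j^Tp_{j+1}=c_j-d_j.$$

The map $d\mapsto c$ is unit upper triangular. We may therefore prescribe $c$, and obtain the other quantities from $p_{k+2}=0$ by the *sweep*

$$\omega_j=q_j^Tp_{j+1},\qquad p_j=p_{j+1}+(c_j-\omega_j)q_j,\qquad j=k+1,\dots,1.\tag{3.2}$$

Write $Wc=p_1$ and $Sc=\omega$. We identify $\mathbb R^m$ with the vectors in $\mathbb R^{k+1}$ whose entries after the $m$th vanish. Then

$$S\,\mathbb R^m\subseteq\mathbb R^{m-1},\qquad We_1=q_1,\qquad q_1^TWc=c_1 .$$

Step $j$ changes only the component along $q_j$. Therefore

$$\|p_j\|^2=\|p_{j+1}\|^2+c_j^2-\omega_j^2,\qquad \|Wc\|^2+\|Sc\|^2=\|c\|^2.\tag{3.3}$$

In particular, $\|p_j\|\le\|c\|$ and $\|d\|\le2\|c\|$. Björck and Paige [2] used the sweep (3.2) with modified Gram–Schmidt vectors, and the isometry in (3.3) is that of Paige [18].

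### 3.1. The objective value

We begin with the analogue of (3.3) for the quadratic form.

**Lemma 3.1.** *Let $c\in\mathbb R^k$, $x=Wc$, $\omega=Sc$ and $R=\max_j\|p_j\|$. Then*

$$|x^TAx+\omega^TT_k\omega-c^TT_kc|\le12k\epsilon R^2 .$$

*Proof.* We have $p_j^TAp_j-p_{j+1}^TAp_{j+1}=d_j(Aq_j)^T(p_j+p_{j+1})$. Insert (3.1), and use $p_j+p_{j+1}=2p_{j+1}+d_jq_j=2p_j-d_jq_j$. The right side becomes

$$a_j(c_j^2-\omega_j^2)+2b_jd_jc_{j+1}+2b_{j-1}d_j\omega_{j-1}+d_j^2(\pi_j-\pi_{j-1})+d_j\phi_j^T(p_j+p_{j+1}).$$

As $|d_j|\le2R$, the last two terms total at most $12\epsilon R^2$ in modulus. Now sum over $1\le j\le k$, noting that $p_{k+1}=0$ and $c_{k+1}=b_0=0$. For $j<k$, the coefficient of $2b_j$ is

$$d_jc_{j+1}+d_{j+1}\omega_j=c_jc_{j+1}-\omega_j\omega_{j+1},$$

and the claim follows. ∎

In (3.2), $\omega_j$ is known before $c_j$ is needed. We use this freedom to give each partial sum $p_j$ the length it would have if the $q_j$ were orthonormal.

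**Algorithm 1.** Given $h\in\mathbb R^k$, set $x=0$. For $j=k,\dots,1$ compute

$$\omega_j=q_j^Tx,\qquad x\leftarrow x+\Big((-1)^j\sqrt{h_j^2+\omega_j^2}-\omega_j\Big)q_j .$$

The solution of (1.5) has signs $(-1)^j$, so for orthonormal $q_j$ this returns the usual step $x_k$.

**Theorem 3.2.** *Under (3.1), for every $h\in\mathbb R^k$ the output of Algorithm 1 satisfies*

$$\|x\|=\|h\|,\qquad g^Tx\le\|g\|h_1,\qquad x^TAx\le h^TT_kh+12k\epsilon\|h\|^2 .$$

*In particular, $f(x)\le f_k(h)+6k\epsilon\|h\|^2$.*

*Proof.* The algorithm is the sweep (3.2) with $c_j=(-1)^j(h_j^2+\omega_j^2)^{1/2}$. By (3.3), $\|p_j\|^2=\sum_{i\ge j}h_i^2$, so $\|x\|=R=\|h\|$. Also $g^Tx=\|g\|c_1\le\|g\|h_1$.

The Cauchy–Schwarz inequality in $\mathbb R^2$ gives

$$c_jc_{j+1}=-\sqrt{h_j^2+\omega_j^2}\,\sqrt{h_{j+1}^2+\omega_{j+1}^2}\le h_jh_{j+1}+\omega_j\omega_{j+1}.$$

Since $b_j\ge0$ and $c_j^2=h_j^2+\omega_j^2$, it follows that $c^TT_kc\le h^TT_kh+\omega^TT_k\omega$. Lemma 3.1 finishes the proof. ∎

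The Cauchy–Schwarz step is the known hidden convexity of quadratic forms whose off-diagonal entries can be made nonpositive [1, 12].

**Remark 3.1.** The term $6k\epsilon\|h\|^2$ is optimal under (3.1) up to a constant, for any way of choosing the step. Take

$$A=-I,\quad q_1=e_1,\quad q_2=e_2,\quad q_{j+1}=-q_{j-1},\quad a_j=-1,\quad b_j=j\epsilon .$$

Then (3.1) holds. For $h_j=(-1)^j\Delta/\sqrt k$ we get $f_k(h)\le-\frac12\Delta^2-\frac12(k-1)\epsilon\Delta^2$. But $f\ge-\frac12\Delta^2-\|g\|\Delta$ on the ball, and $\|g\|$ may be arbitrarily small.

**Example 1.** Let $A=\operatorname{diag}(1,-1)$, $g=t^3(1,t)^T$ and $\Delta=1$, with $t$ as in Theorem 2.1. In floating-point arithmetic, (1.4) gives $q_2=-e_2$, $q_3=-e_1$ and $q_4=e_2$. The matrix $T_4$ has diagonal $(1,-1,1,-1)$ and off-diagonal entries $2t$.

Eliminating the odd entries shows that $h=(0,\xi_1,0,\xi_2)^T+O(t)$, where $\xi$ is the positive unit eigenvector of $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. The predicted value is $-\frac12+O(t)$.

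The GLTR step is $x_4=(\xi_2-\xi_1)e_2+O(t)$. It achieves only the fraction $1-2/\sqrt5\approx0.11$ of the predicted decrease. Algorithm 1 returns $-e_2+O(t)$ and achieves all of it.

### 3.2. The residual

An error $O(\epsilon)$ in the objective value permits a residual of order $\sqrt\epsilon$. Backward stability therefore needs a second construction. Fix any real $\lambda$ and put

$$A_\lambda=A+\lambda I,\qquad \underline T=\begin{pmatrix}T_k\\ b_ke_k^T\end{pmatrix},\qquad N=\begin{pmatrix}T_k+\lambda I\\ b_ke_k^T\end{pmatrix},\qquad \eta=16k\epsilon .$$

Two lemmas are required. The first is a form of Paige's augmented stability result [19], proved here with an explicit constant.

**Lemma 3.3.** *For every $c\in\mathbb R^k$,*

$$\big\|\big(AWc-W\underline Tc,\ \ \underline TSc-S\underline Tc\big)\big\|\le\eta\|c\| .$$

*Proof.* Let $d,p_j,\omega$ belong to $c$. Let $c'$ and $p'_j$ belong to $d'=\underline Td$. Put $\psi_j=\sum_{i=j}^kd_i\phi_i$, so that $\|\psi_j\|\le2\sqrt k\,\epsilon\|c\|$. For $j\le k$, (3.1) gives

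$$p'_j=Ap_j+b_{j-1}(d_{j-1}q_j-d_jq_{j-1})-\psi_j,$$

$$q_j^TAp_j=b_{j-1}\omega_{j-1}+a_jc_j+b_jc_{j+1}+d_j\pi_j+\phi_j^Tp_j .$$

Also $c'_{k+1}=b_kd_k=b_kc_k$, because $\omega_k=0$. Since $\omega_{j-1}+d_{j-1}=c_{j-1}$, we get $c'=\underline Tc+\xi$, where $\xi_{k+1}=0$ and

$$\xi_j=d_j(\pi_j-\pi_{j-1})+\phi_j^Tp_j-q_j^T\psi_j\qquad(j\le k).$$

Thus $\|\xi\|\le(4+\sqrt k+2k)\epsilon\|c\|\le7k\epsilon\|c\|$.

Now $Wc'=p_1'=AWc-\psi_1$ and $Sc'=c'-d'=\underline TSc+\xi$. The vector in the statement is therefore $(W\xi,S\xi)+(\psi_1,-\xi)$. By (3.3), its norm is at most $2\|\xi\|+\|\psi_1\|\le\eta\|c\|$. ∎

The lemma remains true with $A_\lambda$ and $N$ in place of $A$ and $\underline T$, since the terms in $\lambda$ cancel. The isometry $(W,S)$ maps $\|g\|e_1$ to $(g,0)$. Hence, for $c\in\mathbb R^k$,

$$\|(A_\lambda Wc,\ NSc)\|\le\|Nc\|+\eta\|c\|,\tag{3.4}$$

$$\|(A_\lambda Wc+g,\ NSc)\|\le\big\|Nc+\|g\|e_1\big\|+\eta\|c\|.\tag{3.5}$$

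By (3.3) and (3.5), $Wh$ has the right residual, but its squared length falls short by $\|Sh\|^2$. Inequality (3.5) also shows that a large shortfall forces $N$ to have a small singular value. The second lemma turns this singular value into an approximate null vector of $A_\lambda$, along which the length can be restored.

Let $\sigma_j=\min\{\|Nv\|:v\in\mathbb R^j,\ \|v\|=1\}$. Choose $m\le k$ and a unit vector $v\in\mathbb R^m$ with

$$\|Nv\|+3m\eta\le\min_{1\le j\le k}(\sigma_j+3j\eta)+\eta .\tag{3.6}$$

A minimizing index and its singular vector will do. The penalty $3j\eta$ favors early indices, and this is what keeps $Wv$ from vanishing.

**Lemma 3.4.** *Let $\sigma=\|Nv\|+\eta$. Then*

$$\sigma\le\sigma_k+3k\eta,\qquad \|A_\lambda Wv\|\le\sigma\|Wv\|,\qquad \|Wv\|^2\ge\frac{\eta}{2\sigma}.$$

*Proof.* Taking $j=k$ in (3.6) gives the first inequality.

If $m\ge2$, taking $j=m-1$ gives $\sigma_{m-1}\ge\sigma+\eta$. As $Sv\in\mathbb R^{m-1}$, we get $\|NSv\|\ge(\sigma+\eta)\|Sv\|$. This also holds for $m=1$, when $Sv=0$. By (3.3) and (3.4),

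$$\|A_\lambda Wv\|^2+(\sigma+\eta)^2\big(1-\|Wv\|^2\big)\le\sigma^2 .$$

This implies the second inequality. It also gives $\|Wv\|^2\ge1-\sigma/(\sigma+\eta)$, and the third follows from $\sigma\ge\eta$. ∎

**Algorithm 2.** Given $h\in\mathbb R^k$ and $\lambda$:

1. Choose $v$ by (3.6).
2. Compute $x=Wh$, $\omega=Sh$ and $Wv$ by two sweeps (3.2).
3. Set $z=\pm Wv/\|Wv\|$, with the sign chosen so that $z^Tx\ge0$.
4. Return $y=x+\tau z$, where $\tau=\sqrt{(z^Tx)^2+\|\omega\|^2}-z^Tx$.

The last step is the correction that Moré and Sorensen [15] introduced for the hard case.

**Theorem 3.5.** *Assume (3.1). Let $h\in\mathbb R^k$ and $\lambda\in\mathbb R$ be arbitrary, and put*

$$\rho=\big\|Nh+\|g\|e_1\big\|,\qquad \bar\rho=\sqrt2\,\rho+80k^2\epsilon\|h\| .$$

*Then the output of Algorithm 2 satisfies*

$$\|y\|=\|h\|,\qquad \|(A+\lambda I)y+g\|\le\bar\rho,\qquad |f(y)-f_k(h)|\le\tfrac32\bar\rho\|h\| .$$

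*Proof.* The choice of $\tau$ gives $\|y\|^2=\|x\|^2+\|\omega\|^2=\|h\|^2$ and $0\le\tau\le\|\omega\|\le\|h\|$. By Lemma 3.4,

$$\tau\|A_\lambda z\|\le(\sigma_k+3k\eta)\|\omega\|\le\|N\omega\|+3k\eta\|h\| .$$

Together with (3.5), this yields

$$\|A_\lambda x+g\|+\tau\|A_\lambda z\|\le\sqrt2\,(\rho+\eta\|h\|)+3k\eta\|h\|\le\bar\rho,\tag{3.7}$$

which bounds the residual $r=A_\lambda y+g$.

For the last claim, $g^Tx=\|g\|h_1$ and $\|y\|=\|h\|$ give

$$2f(y)-2f_k(h)=y^Tr-h^T(Nh+\|g\|e_1)+\tau g^Tz .$$

Write $\tau g^Tz=\tau z^T(A_\lambda x+g)-\tau x^TA_\lambda z$ and use (3.7). Each of the three terms on the right is then at most $\bar\rho\|h\|$ in modulus. ∎

**Remark 3.2.** Both algorithms preserve $\|h\|$ and accept any $h$. They therefore apply unchanged to objectives $f(x)+\varphi(\|x\|)$, such as cubic regularization.

Lemma 3.4 is also of use for eigenvectors. A computed Ritz vector can be very short, so a small residual estimate need not certify it [4, Section 4]. With $-\lambda$ equal to the Ritz value, $z$ is a unit vector whose residual exceeds that estimate by at most $48k^2\epsilon$.

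## 4. Backward Stability of the Recovered Step

In this section $(h,\lambda)$ solves (1.5), so $\rho=\rho_k$. The vector $y$ is the output of Algorithm 2, and $r=(A+\lambda I)y+g$.

### 4.1. The easy and nearly hard cases

Theorem 3.5 provides the first-order conditions of Theorem 1.1. The next lemma provides the second-order condition.

**Lemma 4.1.** *If $\gamma>\rho_k+\sqrt k\,\epsilon\|h\|$, then $A+\lambda I\succ0$.*

*Proof.* Suppose $\nu=-\alpha_n\ge\lambda$, and let $h'=-\|g\|(T_k+\nu I)^{-1}e_1$. Since $T_k+\nu I\succeq T_k+\lambda I\succ0$, we have $\|h'\|\le\|h\|$. By Cramer's rule,

$$b_k|h'_k|=\frac{\|g\|\,b_1\cdots b_k}{\det(T_k+\nu I)}\le\rho_k .$$

By (3.1),

$$(A+\nu I)\sum_jh'_jq_j+g=b_kh'_kq_{k+1}+\sum_jh'_j\phi_j .$$

Multiplying by $U_2^T$ gives $\gamma\le\rho_k+\sqrt k\,\epsilon\|h\|$, a contradiction. ∎

**Theorem 4.2.** *Assume (3.1) and $\gamma\ge4\bar\rho$.*

(i) *The vector $y$ is the unique global solution for the data $(A,g-r,\Delta)$. Hence*

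$$\operatorname{be}(y)\le\frac{\sqrt2\,\rho_k}{L\Delta}+\frac{80k^2\epsilon}{L}.$$

(ii) *It is also the unique global solution for $(A+E,g,\Delta)$, for some symmetric $E$ with $\|E\|\le\bar\rho/\|h\|$.*

(iii) *If $\lambda_*>0$ and $\|h\|=\Delta$, then $\|y-x_*\|\le8\,s(x_*)\,\bar\rho/\|A_*\|$.*

*Proof.* (i) Combine Theorem 1.1, Theorem 3.5 and Lemma 4.1.

(ii) We have $(\alpha_n+\lambda)\|y\|\ge\|U_2^T(g-r)\|\ge\gamma-\bar\rho>\bar\rho$. A scalar multiple $E$ of a Householder reflector satisfies $Ey=-r$ and $\|E\|=\|r\|/\|y\|$. Then $A+E+\lambda I\succ0$, and Theorem 1.1 applies.

(iii) Let $d=y-x_*$. By (i), $f(y)-f(x_*)\le r^Td$. So (1.2) gives

$$\|d\|_{A_*}^2\le2\bar\rho\|d\|,\qquad \|d\|\le2\bar\rho/\mu.\tag{4.1}$$

Both $y$ and $x_*$ have length $\Delta$, so $x_*^Td=-\|d\|^2/2$. Put $\beta=\mu\|d\|^2/(2\gamma)$. By (1.3), $d+\beta w\perp x_*$. By (4.1), $\beta\le\|d\|/4$. Since $\mu\le\varsigma$,

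$$\|d\|_{A_*}\ge\sqrt\varsigma\,(\|d\|-\beta)-\sqrt\mu\,\beta\ge\tfrac12\sqrt\varsigma\,\|d\| .$$

Inserting this in (4.1) gives $\|d\|\le8\bar\rho/\varsigma$. ∎

**Example 2.** In Theorem 2.1 we have $\gamma=t/\sqrt2+O(t^2)$, while $\rho_3=O(t^2)$ and we may take $\epsilon=O(t^2)$. Theorem 4.2 gives $\operatorname{be}(y)=O(u)$ after three iterations. Indeed,

$$Wh=(h_1,\ h_2-th_3,\ h_3+th_2)^T+O(t^2).$$

The term $-th_3$, which is absent from $x_3$, cancels the error of order $t$ in (2.1).

It remains to show that the computed $\rho_k$ reaches rounding level. We use the backward model of Chen [4], whose construction we repeat to obtain a constant.

**Lemma 4.3.** *Let $\delta=32k^2\epsilon$. There are a symmetric $\widehat E$ with $\|\widehat E\|\le\delta$, and a matrix $V=(V_k,\ v_{k+1})$ with orthonormal columns and $Ve_1=(q_1,0,\dots,0)$, such that $\widehat A=I_{k+1}\otimes A+\widehat E$ satisfies $\widehat AV_k=V\underline T$.*

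*Proof.* Let $V^{(l)}$ have the block rows $W,WS,\dots,WS^{l-1}$. By (3.3), it is a contraction. As $S^{k+1}=0$, the matrix $V=V^{(k+1)}$ is an isometry.

On $\mathbb R^k$ define $G^{(l)}=(I_l\otimes A)V^{(l)}-V^{(l)}\underline T$. Then

$$G^{(l+1)}c=\big(AWc-W\underline Tc,\ \ V^{(l)}(\underline TSc-S\underline Tc)+G^{(l)}Sc\big).$$

Lemma 3.3 gives $\|G^{(l+1)}c\|\le\eta\|c\|+\|G^{(l)}Sc\|$. Since $S^kc=0$, the matrix $G=G^{(k+1)}$ has norm at most $k\eta$.

Finally, $V_k^TG=V_k^T(I\otimes A)V_k-T_k$ is symmetric. Hence $\widehat E=-GV_k^T-V_kG^T(I-V_kV_k^T)$ is symmetric, and it satisfies $\widehat EV_k=-G$ and $\|\widehat E\|\le2k\eta=\delta$. ∎

**Theorem 4.4.** *Let*

$$\kappa'=\frac{\alpha_1+\lambda_*}{\alpha'+\lambda_*},\qquad \ell=\ln\frac{8L}{\epsilon},\qquad K=\big\lceil2\sqrt{\kappa'}\,\ell^2\big\rceil .$$

*Suppose that $\gamma\ge330K^2\epsilon\Delta$, and that (3.1) holds up to step $K$ or an earlier breakdown. Then the test $\rho_k\le\epsilon\Delta$ is met for some $k\le K$. For every such $k$, Theorem 4.2 applies and $\operatorname{be}(y)\le82k^2\epsilon/L$.*

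When $\lambda_*>0$, the bound of Feng and Wu gives $\kappa'\le s(x_*)$.

*Proof.* If the test is met with $k\le K$, then $4\bar\rho\le4(\sqrt2+80k^2)\epsilon\Delta\le\gamma$, which proves the last claim. A breakdown gives $\rho_k=0$. So it suffices to show $\rho_K\le\epsilon\Delta$.

Apply Lemma 4.3 with $k=K$, and note that $8\delta\Delta\le\gamma$. Put $\widehat g=(g,0,\dots,0)$. Let $\widehat x$ and $\widehat\lambda$ be a solution and its multiplier for the data $(\widehat A,\widehat g,\Delta)$, and let $\widehat\mu=\alpha_n+\widehat\lambda$.

(i) We first bound $\widehat\mu$ from below. The vector $x_\circ=(x_*,0,\dots,0)$ is a solution for $(I\otimes A,\widehat g,\Delta)$ with multiplier $\lambda_*$. By (1.2) and the optimality of $\widehat x$,

$$\tfrac12\mu\|\widehat x-x_\circ\|^2\le\tfrac12\big(x_\circ^T\widehat Ex_\circ-\widehat x^T\widehat E\widehat x\big)\le\delta\Delta\|\widehat x-x_\circ\| .$$

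Thus $\|\widehat x-x_\circ\|\le\gamma/(4\mu)$. With $\widehat w=(w,0,\dots,0)$, (1.3) gives $0<\widehat w^T\widehat x\le5\gamma/(4\mu)$. On the other hand, $\widehat\mu\,\widehat w^T\widehat x=\gamma-\widehat w^T\widehat E\widehat x\ge7\gamma/8$. Therefore

$$\widehat\mu\ge\mu/2\ge4\delta.\tag{4.2}$$

(ii) Next we construct a polynomial that is small on the spectrum of $B=\widehat A+\widehat\lambda I$. This spectrum lies in $J_0\cup J_1$, where

$$J_0=[\widehat\mu-\delta,\ \widehat\mu+\delta],\qquad J_1=[\alpha'+\widehat\lambda-\delta,\ \alpha_1+\widehat\lambda+\delta].$$

By (4.2), the ratio of the endpoints of $J_1$ is at most $4\kappa'$, and $\max J_1/\widehat\mu\le3\kappa(A_*)$.

A multiplier is at most the norm of the matrix plus $\|g\|/\Delta$. Hence $\|A_*\|\le2L$ and $\|B\|\le2L$. From (1.3) and $330\epsilon\Delta\le\gamma\le L\Delta$, we get $3\kappa(A_*)\le6L\Delta/\gamma\le e^\ell$ and $\ell\ge7$.

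Let $m=\lceil\ell\rceil$. Let $C$ be the Chebyshev polynomial of degree $K-m$ for $J_1$, normalized by $C(0)=1$. Then $|C|\le1$ on $[0,\max J_1]$, and $|C|\le2e^{-(K-m)/\sqrt{\kappa'}}$ on $J_1$.

Put $\chi(\zeta)=(1-\zeta/\widehat\mu)^mC(\zeta)$. On $J_0$ we have $|\chi|\le4^{-m}$. On $J_1$ we have

$$|\chi|\le2e^{m\ell+m-2\ell^2}\le2e^{(\ell+1)^2-2\ell^2}\le2e^{-\ell}.$$

So $\|\chi(B)\|\le2e^{-\ell}$.

(iii) Since $\chi(0)=1$ and $B\widehat x=-\widehat g$, the vector $(I-\chi(B))\widehat x$ lies in the Krylov space $\operatorname{range}(V_K)$. Rescale it to a vector $x'$ of length $\|\widehat x\|$. Then $\|x'-\widehat x\|\le4e^{-\ell}\Delta$.

By Lemma 4.3, $V_Kh$ minimizes the objective of $(\widehat A,\widehat g,\Delta)$ over the feasible part of this space. So (1.2) gives $\|V_Kh-\widehat x\|_B\le\|x'-\widehat x\|_B$. Consequently,

$$\rho_K=|v_{K+1}^TB(V_Kh-\widehat x)|\le\|B\|\,\|x'-\widehat x\|\le8L\Delta e^{-\ell}=\epsilon\Delta .\qquad∎$$

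### 4.2. The hard case

Some condition on $\gamma$ is unavoidable, because for $\gamma=0$ even the exact Krylov spaces may contain no solution. We remove it with the random perturbation of Carmon and Duchi [3].

**Corollary 4.5.** *Let $n\ge3$ and let $g$ be arbitrary. Let $K\ge1$ be an integer, let $0<\vartheta<1$, and suppose that*

$$\theta:=400\sqrt n\,K^2\epsilon\Delta/\vartheta\le L\Delta .$$

*Run the method with $\widetilde g=g+\theta v$ in place of $g$, where $v$ is uniform on the unit sphere, and assume (3.1) up to step $K$. With probability at least $1-\vartheta$, both of the following hold.*

(i) *If $\rho_k\le\epsilon\Delta$ for some $k\le K$, then $\operatorname{be}(y)\le2\theta/(L\Delta)$ with respect to the original data.*

(ii) *Such a $k$ exists if $K\ge2\big(\frac{\alpha_1-\alpha_n}{\alpha'-\alpha_n}\big)^{1/2}\ln^2\frac{16L}{\epsilon}$, where $0/0$ is read as $1$.*

*Proof.* For $n\ge3$, the component of $v$ along a fixed unit vector has density at most $\sqrt n/2$. Hence $\|U_2^T\widetilde g\|\ge400K^2\epsilon\Delta$ with probability at least $1-\vartheta$.

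On this event, Theorem 4.2 shows that $y$ is the solution for $(A,g+\theta v-r,\Delta)$, and $\|r\|\le\theta$. This proves (i).

For the perturbed problem, $L$ at most doubles and $\kappa'\le(\alpha_1-\alpha_n)/(\alpha'-\alpha_n)$. So (ii) follows from Theorem 4.4. ∎

## 5. Floating-Point Implementation

So far the sweeps have been carried out exactly. We now show that rounding them changes only the constants.

**Proposition 5.1.** *Assume (3.1) with $\epsilon\ge nuL$ and $|\lambda|\le2L$, and let $k^2\epsilon/L$ be below a sufficiently small absolute constant. Run the algorithms in floating-point arithmetic on the stored vectors.*

(i) *The output of Algorithm 1 is within $O(knu)\|h\|$ of the exact output.*

(ii) *The output $\widetilde y$ of Algorithm 2 satisfies $\|\widetilde y\|=(1+O(k^{3/2}nu))\|h\|$ and $\|A_\lambda\widetilde y+g\|=O(\bar\rho)$.*

*Proof.* Every step of every sweep is a map

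$$p\mapsto(I-q_jq_j^T)p+c(q_j^Tp)\,q_j,$$

where $c(\omega)$ is either constant or $\pm(h_j^2+\omega^2)^{1/2}$. In both cases $c$ is $1$-Lipschitz, so the map is nonexpansive.

One step commits an error $O(nu)$ times the norm of the input vector $h$ or $v$. This includes the deviation of the stored vector from unit length. By nonexpansiveness these errors only add, which proves (i). For Algorithm 2, the computed quantities likewise satisfy

$$\|\widetilde x-Wh\|=O(knu)\|h\|,\qquad \|\widetilde\omega-Sh\|=O(k^{3/2}nu)\|h\|,\qquad \|\widetilde z-Wv\|=O(\eta/L),$$

where $\widetilde z$ is not yet normalized.

The vector $Wv$ may be short, so the normalization needs attention. Taking $j=1$ in (3.6) gives $\sigma=O(L)$. By Lemma 3.4, $\|Wv\|$ is then at least a constant multiple of $\sqrt{\eta/L}$. Since $\eta/L$ is small, $\|\widetilde z\|\ge\|Wv\|/2$. The same lemma gives

$$\eta\le\sqrt{2\sigma\eta}\,\|Wv\|\le\sqrt2\,\sigma\|Wv\| .$$

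Therefore $\|A_\lambda\widetilde z\|\le\sigma\|Wv\|+O(\eta)=O(\sigma)\|\widetilde z\|$.

This is the only property of the direction $z$ used in (3.7). Steps 3 and 4 add an error $O(nu)\|h\|$, and (ii) follows as in Theorem 3.5. ∎

By Lemma 4.3, the multiplier of (1.5) is at most $L+\delta\le2L$, so the proposition applies to it. Under the hypothesis of Lemma 4.1, $\widetilde y$ is the global solution for the linear term $-A_\lambda\widetilde y$ and the radius $\Delta\|\widetilde y\|/\|h\|$. With $\epsilon$ of order $n^{3/2}uL$ and the stopping test $\rho_k\le\epsilon\Delta$, we conclude that

$$\operatorname{be}(\widetilde y)=O(k^2n^{3/2}u).$$

A sweep costs $k$ inner products and $k$ vector updates, and no product with $A$. It reads the Lanczos vectors in reverse order. If they cannot all be stored, keep $(q_j,q_{j+1})$ whenever $j$ is a perfect square, and regenerate the segments from last to first. With reproducible arithmetic, this needs $O(\sqrt k)$ vectors and one additional pass of (1.4).

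## 6. Conclusion

GLTR without reorthogonalization is not backward stable, but the Lanczos vectors it computes are sufficient for a backward stable answer. At every iteration, a sweep recovers the predicted length together with the predicted decrease, and two sweeps recover it together with the predicted residual. When $\gamma$ is above rounding level, the second step solves a nearby problem exactly and has the accuracy indicated by the condition number of Feng and Wu. Randomization extends the backward stability to the hard case.

Our analysis covers the Euclidean norm and the recurrence (1.4). Preconditioned variants, and implementations based on the conjugate gradient recurrences, would need their own version of (3.1). The bounds are worst-case bounds, and the examples were evaluated by hand; we report no machine experiments. We also leave open whether a single step, computable in $O(nk)$ work, can satisfy both the objective bound of Theorem 3.2 and the residual bound of Theorem 3.5.
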